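# How Far Can a Stable Hessian Drift? Sharp Sample Bounds for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Stable Hessian Property (SHP) bounds the restricted condition number of a cost function at each sparse point, but lets the size of the Hessian vary. We determine how much of this freedom is available to a generalized linear model with $m$ samples, for arbitrary designs and convex losses. For sparsity $k$ and dimension $n\le e^k$, the answer is governed by the oversampling ratio $\gamma\asymp1+m/(k\log(en/k))$. Moving away from the origin, the curvature can fall by a total factor $O(\gamma)$, and can rise by a factor $O(\gamma)$ each time the distance is multiplied by $\sqrt k$. Both bounds are attained. In particular, curvature growing like $\|\mathbf x\|^\alpha$ costs $\Theta(k^{1+\alpha/2}\log(en/k))$ samples. We also show that a design admits unbounded stable curvature exactly when it permits phase retrieval on every support.**

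## I. Introduction

Guarantees for sparsity-constrained minimization usually assume restricted strong convexity and smoothness, that is, two global bounds on the curvature of the cost [3]–[6]. In their analysis of Gradient Support Pursuit (GraSP), Bahmani, Boufounos, and Raj [1] proposed a weaker condition. Their Stable Hessian Property (SHP) only compares the largest and smallest restricted curvature at the same point. It is satisfied, for instance, by $\|\mathbf x\|_2^2+\|\mathbf x\|_2^{2+\alpha}$, whose curvature is unbounded.

The costs that motivate [1] come from Generalized Linear Models (GLMs), and this example is not presented in that form. When the condition is verified for regularized logistic regression in [2], the verification uses global bounds. This raises a question: *can a GLM use the extra freedom in the SHP, and how many samples does that take?*

In this paper we answer the question up to constant factors. At the sampling rate $m=O(k\log(en/k))$ of compressive sensing, the SHP implies restricted strong convexity and smoothness on every ball, with bounded ratio, down to a polynomially small fraction of the radius. Additional samples buy additional freedom, at a rate that we determine. The obstruction is that the curvature contributed by one sample is constant along a whole hyperplane.

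Functions whose full Hessian is well-conditioned at each point are known in analysis as quasiuniformly convex. They have round sublevel sets and polynomial growth [8], [9], and our Lemma 1 is a sparse version of these facts. That theory does not involve a sample size.

The closest sample bounds concern the loss $|t|^p$. For $p=2$, the Restricted Isometry Property (RIP) requires order $k\log(en/k)$ rows [7]. For $p>2$, embedding $\ell_2^k$ in $\ell_p^m$ requires $m\gtrsim k^{p/2}$ [10], [11], and we borrow the spherical averaging behind that bound. Gaussian matrices embed all $k$-sparse vectors in $\ell_p^m$ with $O((k\log(en/k))^{p/2})$ rows [12]. We show that the optimal number is $k^{p/2}\log(en/k)$ for $n\le e^k$, so to our knowledge the result is new even for this loss.

Section II sets up the problem, Section III states the results, and Section IV discusses them. All proofs are in the appendix.

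## II. Problem Formulation

*Notation:* Throughout, $2\le k\le n$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb R^{\mathcal T}$ for the vectors supported on $\mathcal T\subseteq[n]$, $\mathbf v|_{\mathcal T}$ for the restriction of $\mathbf v$, and $\mathbf e_l$ for the coordinate vectors. The set of $k$-sparse unit vectors is $\Sigma$.

*GLM costs:* Let the design $\mathbf A\in\mathbb R^{m\times n}$ have rows $\mathbf a_i^{\mathrm T}$. A GLM cost is, up to an affine term, a function
$$f(\mathbf x)=\frac\lambda2\|\mathbf x\|^2+\sum_{i=1}^m\ell_i(\mathbf a_i^{\mathrm T}\mathbf x),$$
where $\lambda\ge0$ and each $\ell_i:\mathbb R\to\mathbb R$ is convex and twice continuously differentiable. Labels and weights are absorbed in the $\ell_i$. The Hessian is
$$\mathbf H(\mathbf u)=\lambda\mathbf I+\sum_i\ell_i''(\mathbf a_i^{\mathrm T}\mathbf u)\,\mathbf a_i\mathbf a_i^{\mathrm T}.\tag{1}$$

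**Definition 1** ([1])**.** Call a unit vector $\mathbf v$ *admissible* at $\mathbf u$ if $|\mathrm{supp}(\mathbf u)\cup\mathrm{supp}(\mathbf v)|\le k$. Let $A_k(\mathbf u)$ and $B_k(\mathbf u)$ be the largest and smallest values of $\mathbf v^{\mathrm T}\mathbf H(\mathbf u)\mathbf v$ over admissible $\mathbf v$. Then $f$ has the $\mu$-SHP of order $k$ if $0<A_k(\mathbf u)\le\mu B_k(\mathbf u)$ for all $k$-sparse $\mathbf u$.

*Curvature and oversampling:* Restricted strong convexity and smoothness are lower and upper bounds on
$$\rho(\mathbf x,\mathbf y)=\frac{2D_{\mathbf x}(\mathbf y)}{\|\mathbf y-\mathbf x\|^2},\qquad D_{\mathbf x}(\mathbf y)=f(\mathbf y)-f(\mathbf x)-\nabla f(\mathbf x)^{\mathrm T}(\mathbf y-\mathbf x).$$
We abbreviate $D=D_{\mathbf 0}$ and $\rho(\mathbf y)=\rho(\mathbf 0,\mathbf y)$, and set
$$\rho^+(r)=\sup\{\rho(\mathbf y):\|\mathbf y\|_0\le k,\ 0<\|\mathbf y\|\le r\}.$$
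The origin is not special. If $\mathbf x$ is $s$-sparse, then $f(\mathbf x+\cdot)$ is a GLM cost with the $\mu$-SHP of order $k-s$. Finally, let
$$j=\min\{k-1,\log(en/k)\},\qquad\gamma=1+\frac m{kj}.\tag{2}$$
For $n\le e^k$, $j$ is within a factor of three of $\log(en/k)$.

## III. Curvature of GLM Costs with the SHP

*Limits on the Drift:* Our main result makes no assumption on the design.

**Theorem 1.** *Let $f$ be a GLM cost with the $\mu$-SHP of order $k$. The following hold with $C$ depending only on $\mu$.*

*(i) For every $k$-sparse $\mathbf y\ne\mathbf 0$,*
$$\rho^+(\|\mathbf y\|)\le C\gamma\,\rho(\mathbf y).$$
*Moreover, $A_k(\mathbf u)\le C\gamma\,\rho(\mathbf y)$ whenever $\|\mathbf u\|_0\le k/2$ and $\|\mathbf u\|\le\|\mathbf y\|$.*

*(ii) For every $r>0$,*
$$\rho^+(\sqrt k\,r)\le C\gamma\,\rho^+(r).$$

*Remark.* For Lipschitz losses, such as the logistic loss, $\rho(\mathbf y)\to\lambda$ as $\|\mathbf y\|\to\infty$. Part (i) then gives the global bounds $\lambda\le B_k(\mathbf u)\le A_k(\mathbf u)\le C\gamma\lambda$ at every $k/2$-sparse point. For general losses we have the following statement, at the order $4s$ used by GraSP.

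**Corollary 1.** *In Theorem 1 let $k=4s$, and let $q$ be a positive integer. If $\mathbf x,\mathbf y,\mathbf x',\mathbf y'$ are $s$-sparse vectors of norm at most $R$, with $\mathbf x'\ne\mathbf y'$ and $\|\mathbf x-\mathbf y\|\ge Rs^{-q}$, then*
$$\rho(\mathbf x',\mathbf y')\le(C\gamma)^{2q+2}\rho(\mathbf x,\mathbf y).$$

*Matching Constructions:* Both kinds of drift occur, even when $\mu$ is close to one.

**Theorem 2.** *Fix $\mu>1$ and $0<\alpha_0<\mu-1$. There is $C=C(\mu,\alpha_0)$ such that GLM costs with $m$ samples, $\lambda=0$, and the $\mu$-SHP of order $k$ exist as follows.*

*(i) If $\Gamma\ge1$ and $C\Gamma k\log(en/k)\le m\le n$, there is one with $B_k(\mathbf 0)\ge\Gamma/2$ and $A_k(\mathbf u)\le2$ for all $k$-sparse $\mathbf u$ with $\|\mathbf u\|\ge1$.*

*(ii) If $0\le\alpha\le\alpha_0$ and $m\ge Ck^{1+\alpha/2}\log(en/k)$, there is one for which $A_k(\mathbf u)$ and $B_k(\mathbf u)$ are within a factor $C$ of $1+\|\mathbf u\|^\alpha$ for all $k$-sparse $\mathbf u$.*

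*Remark.* Let $n\le e^k$. Then the factor $\gamma$ in Theorem 1(i) has the optimal order throughout the underdetermined regime $m\le n$. In Theorem 1(ii) it has the optimal order for $\gamma\le k^{\alpha_0/2}$. Some such restriction is necessary, since Lemma 1 limits the rise to $O(k^{(\mu-1)/2})$ for any sample size.

**Corollary 2.** *Fix $\alpha>0$ and $\mu>1+\alpha$, and let $n\le e^k$. The least $m$ for which some GLM cost has the $\mu$-SHP of order $k$ and*
$$\limsup_{r\to\infty}\frac{\log\rho^+(r)}{\log r}\ge\alpha$$
*is $\Theta(k^{1+\alpha/2}\log(en/k))$. If $\mu<1+\alpha$, no $m$ suffices.*

*Likewise, for fixed $p>2$ and $\Delta>1$, the least number of rows of a matrix with $1/\Delta\le\|\mathbf A\mathbf u\|_p\le1$ for all $\mathbf u\in\Sigma$ is $\Theta(k^{p/2}\log(en/k))$.*

*Remark.* Take $\alpha=1/5$, $\mu=\sqrt{3/2}$, and $k=5s$ in Theorem 2(ii), and translate the cost by an $s$-sparse vector. This gives a regression problem with $O(s^{1.1}\log(en/s))$ samples that satisfies the hypotheses of [1, Theorem 1] but has no global restricted smoothness constant.

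*Designs with Unbounded Curvature:* If $\mu$ may be any finite number, there is an exact criterion. Say that $\mathbf A$ *permits phase retrieval* on $\mathcal T$ if the magnitudes $|\mathbf a_i^{\mathrm T}\mathbf x|$ determine each $\mathbf x\in\mathbb R^{\mathcal T}$ up to sign among vectors in $\mathbb R^{\mathcal T}$. For $|\mathcal T|=k$ this requires $m\ge2k-1$, and generic designs of that size have the property [14].

**Theorem 3.** *A design admits a GLM cost with the SHP of order $k$ and unbounded $A_k$ if and only if it permits phase retrieval on every support of size $k$. If $m\le2k-2$, every GLM cost with the $\mu$-SHP of order $k$ satisfies $\sup A_k\le\mu^7\inf B_k$.*

## IV. Discussion

For GLMs, the gain of the SHP over global curvature bounds is determined by the sample size, and the two directions of drift have different prices. A fall by a factor $\Gamma$ multiplies the sample size by $\Gamma$. An unlimited rise at rate $\|\mathbf x\|^\alpha$ multiplies it by $k^{\alpha/2}$.

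The proof of Theorem 1 uses the Hessian only within a constant multiple of the radii being compared. It therefore also constrains versions of the SHP that are imposed only on a ball.

We have not optimized the dependence on $\mu$. The boundary case $\mu=1+\alpha$, sharpness when $\log n\gg k$, and nonconvex losses remain open.

## Appendix

We begin with two routine concentration estimates for the constructions. Two deterministic lemmas then lead to Theorem 1. Constants $c,C>0$ may change from line to line.

For $0<\varepsilon<1$, let $\mathcal N_\varepsilon\subset\Sigma$ be a union of $\varepsilon$-nets, one for each support of size $k$, with $|\mathcal N_\varepsilon|\le(3en/(\varepsilon k))^k$; see [15]. The maximum of a seminorm on $\Sigma$ is at most $(1-\varepsilon)^{-1}$ times its maximum on $\mathcal N_\varepsilon$. Also $\Sigma\subseteq\mathrm{conv}(2\mathcal N_{1/2})$.

**Proposition 1.** *Let $Y\ge0$, $b\ge1$, and $\mathbb E[Y^2e^{Y/b}]\le C_0$. The mean of $m$ independent copies of $Y$ is within $\eta$ of $\mathbb EY$ with probability at least $1-2e^{-cm/b}$, where $c=c(C_0,\eta)$.*

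*Proof:* For $|\theta|\le1/b$ we have $e^{\theta Y}\le1+\theta Y+\theta^2Y^2e^{Y/b}$, so $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{C_0\theta^2}$. Apply Chernoff's bound with $|\theta|=\min\{1,\eta/(2C_0)\}/b$. ■

In the constructions, $\mathbf A$ has independent standard Gaussian entries clipped to $[-K,K]$, where $1\le K\le\infty$. These entries are 1-subgaussian, so
$$\mathbb E\exp\big((\mathbf a_i^{\mathrm T}\mathbf u)^2/4\big)\le\sqrt2\qquad(\mathbf u\in\Sigma).\tag{3}$$
Let $\mathbf g$ denote a standard Gaussian vector and $g$ a standard Gaussian scalar.

**Proposition 2.** *Let $h:\mathbb R^2\to[0,\infty)$ be bounded and Lipschitz, and let $\eta>0$. Suppose that $K$ and $m/(k\log(en/k))$ exceed constants depending only on $\eta$ and these two bounds on $h$. Then, with probability at least $0.99$, all $\mathbf u,\mathbf v\in\Sigma$ satisfy $\|\mathbf A\mathbf u\|^2\le8m$ and*
$$\Big|\frac1m\sum_ih(\mathbf a_i^{\mathrm T}\mathbf u,\mathbf a_i^{\mathrm T}\mathbf v)-\mathbb Eh(\mathbf g^{\mathrm T}\mathbf u,\mathbf g^{\mathrm T}\mathbf v)\Big|\le\eta.$$

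*Proof:* Proposition 1 and (3) give $\|\mathbf A\mathbf u\|^2\le2m$ on $\mathcal N_{1/2}$, which implies the first claim. Clipping changes $\mathbf g^{\mathrm T}\mathbf u$ by $\|(|g|-K)_+\|_{L^2}$ in $L^2$. For large $K$ it therefore changes $\mathbb Eh$ by at most $\eta/3$. Proposition 1 and a union bound control the deviation by $\eta/3$ on $\mathcal N_\varepsilon\times\mathcal N_\varepsilon$. By the first claim, moving to the nearest net points on the same supports changes both averages by $O(\varepsilon\,\mathrm{Lip}(h))$. Choose $\varepsilon$ small. ■

**Lemma 1.** *Under the hypotheses of Theorem 1, all $k$-sparse $\mathbf x\ne\mathbf 0$ and $\mathbf y$ satisfy*
$$D(\mathbf y)\le C\max\{1,\|\mathbf y\|/\|\mathbf x\|\}^{\mu+1}D(\mathbf x),$$
*where $C=C(\mu)$. Consequently $\rho^+(\tau r)\le C\max\{1,\tau\}^{\mu-1}\rho^+(r)$.*

*Proof:* Let $\mathbf w,\mathbf z$ be unit vectors on a common support of size $k$. We have $\nabla D(r\mathbf w)=r\mathbf M\mathbf w$, where $\mathbf M=\int_0^1\mathbf H(\tau r\mathbf w)\,d\tau$. Cauchy–Schwarz and the SHP give
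$$|\mathbf z^{\mathrm T}\mathbf M\mathbf w|\le\sqrt\mu\,\mathbf w^{\mathrm T}\mathbf M\mathbf w.$$
Hence $D(re^{-\sqrt\mu\theta}\mathbf w(\theta))$ is nonincreasing in $\theta$ along any unit-speed circular arc $\mathbf w(\theta)$ in $\Sigma$ that stays on one support.

Any two points of $\Sigma$ are joined, through signed coordinate vectors, by such arcs of total length at most $2\pi$. Also $D$ is nondecreasing along rays from the origin. With $\vartheta=e^{-2\pi\sqrt\mu}$ we conclude, for $k$-sparse vectors, that
$$\|\mathbf y\|\le\vartheta\|\mathbf x\|\quad\Longrightarrow\quad D(\mathbf y)\le D(\mathbf x).\tag{4}$$

Let $\phi(r)$ be the mean of $D$ on the circle of radius $r$ in a fixed coordinate plane. The means of the radial and tangential entries of the Hessian on that circle are $\phi''(r)$ and $\phi'(r)/r$. Thus $r\phi''\le\mu\phi'$. Integration gives $r\phi'\le(\mu+1)\phi$, so $\phi(r)/r^{\mu+1}$ is nonincreasing, while $\phi$ is nondecreasing. By (4), $D(\mathbf y)\le\phi(\|\mathbf y\|/\vartheta)$ and $\phi(\vartheta\|\mathbf x\|)\le D(\mathbf x)$. The claim follows. ■

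The next lemma supplies the logarithm in $\gamma$. Its idea is that a single sparse vector can be aligned with many rows at once, whatever the design.

**Lemma 2 (Alignment).** *Let $1\le d\le n$ be an integer and let $1\le j\le\min\{2d,\log(en/d)\}$. Let $L_1,\dots,L_m$ be even convex functions vanishing at zero. Suppose that*
$$\sum_{i\in\mathcal J}L_i(\mathbf a_i^{\mathrm T}\mathbf x)\le\|\mathbf x\|^2\tag{5}$$
*whenever $|\mathcal J|\le j$, $\|\mathbf x\|_0\le d$, and $\|\mathbf x\|\le4$. If $\mathcal T$ is a uniformly random $d$-subset of $[n]$, then, with an absolute constant $C$,*
$$\mathbb E\sum_iL_i(\|\mathbf a_i|_{\mathcal T}\|)\le C\Big(\frac mj+j\Big).$$

*Proof:* Discard zero rows. Rescale each remaining row, and the argument of its $L_i$, so that $\|\mathbf a_i\|^2=n/d$. Then $X_i=\|\mathbf a_i|_{\mathcal T}\|^2$ has mean one. Let $\nu_i^2\ge1$ be its largest possible value. Applying (5) to one row gives
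$$L_i(t)\le t^2/\nu_i^2\qquad(|t|\le4\nu_i).\tag{6}$$
Thus $\mathbb EL_i(\sqrt{X_i})\le\nu_i^{-2}\le1$. This proves the lemma for bounded $j$, and it handles all rows with $\nu_i^2\ge j$. From now on $j$ exceeds a large absolute constant, and we consider only rows with $\nu_i^2<j$. Note that $d/n\le e^{1-j}$.

We first remove the randomness. The events $l\in\mathcal T$ are negatively correlated, and outside the $d$ largest entries of a row we have $a_{il}^2\le\nu_i^2/d$. Therefore
$$\mathrm{Var}\,X_i\le\frac dn\sum_la_{il}^4\le\frac dn\nu_i^4+\frac{\nu_i^2}d.$$
Since $X\le(X-1)^2$ for $X>4$, (6) yields
$$\mathbb EL_i(\sqrt{X_i})\le L_i(2)+je^{1-j}+\frac1d\le L_i(2)+\frac Cj.$$
It remains to bound $\sum_iL_i(2)$.

Next we classify the rows. For fixed $i$, the numbers $\xi_l=\sqrt d\,|a_{il}|$ have mean square one. Those exceeding $\nu_i$ contribute at most $d\nu_i^2/n\le1/4$ to this mean, and those below $1/2$ contribute at most $1/4$. If $\pi(t)$ is the fraction of indices with $\xi_l\ge t$, it follows that
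$$\sum_t4t^2\pi(t)\ge\frac12,$$
where $t$ ranges over $\{1/2,1,2,4,\dots\}$ with $t\le\nu_i$. As $\sum_t1/t<4$, some such $t$ has $\pi(t)\ge1/(32t^3)$. Assign row $i$ to one such class $t$, and put $N_t=128t^3$. After changing the sign of the row if necessary, the set
$$\mathcal S_i=\{l:\sqrt d\,a_{il}\ge t\}$$
has at least $2n/N_t$ elements.

We now use the double count of Kővári, Sós, and Turán [13]. Take any $qN_t$ rows of class $t$. A column lies in at least $2q$ of their sets $\mathcal S_i$ on average. By convexity of binomial coefficients, some $q$ of these sets have an intersection of size at least
$$n\binom{2q}q\Big/\binom{qN_t}q\ge nN_t^{-q}.$$
This is at least $d$ when $q\le q_t:=\lfloor(j-1)/\log N_t\rfloor$. Because $1/2\le t\le\sqrt j$ and $j$ is large, we have $1\le q_t\le j$ and $t^2q_t\ge cj$.

For $q\le q_t$, let $\mathbf x$ equal $2/(t\sqrt d)$ on $d$ common columns and zero elsewhere. Then $\|\mathbf x\|=2/t\le4$, and $\mathbf a_i^{\mathrm T}\mathbf x\ge2$ for the $q$ selected rows. By (5), one of them has $L_i(2)\le4/(qt^2)$.

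Sort the $m_t$ rows of class $t$ by decreasing $L_i(2)$, and cut the list into blocks of length $N_t$. Rows in the first block have $L_i(2)\le4/t^2$ by (6). Applying the preceding argument to the first $\min\{q,q_t\}$ blocks shows that rows in block $q+1$ have
$$L_i(2)\le\frac4{t^2\min\{q,q_t\}}.$$
The whole class therefore contributes at most
$$\frac{4N_t}{t^2}(2+\log q_t)+\frac{4m_t}{t^2q_t}\le Ct\log j+\frac{Cm_t}j.$$
Summing over dyadic $t\le\sqrt j$ gives $C\sqrt j\log j+Cm/j$, which suffices. ■

*Proof of Theorem 1:* Let $j$ be as in (2), so that $m/j+j\le k\gamma$. Note that $\lambda\le\rho(\mathbf y)$ for every $\mathbf y\neq\mathbf 0$.

(i) Fix $\mathbf u$ as in the statement. Put $R=\|\mathbf y\|$, $d=\lceil k/2\rceil$, and $w_i=\ell_i''(\mathbf a_i^{\mathrm T}\mathbf u)$. Let $\mathbf v$ be a $d$-sparse unit vector and let $|\mathcal J|\le j$. Choose a set $\mathcal T$ of size $k$ containing the supports of $\mathbf u$ and $\mathbf v$. Since $|\mathcal J|<k$, some unit vector $\mathbf z\in\mathbb R^{\mathcal T}$ is orthogonal to all $\mathbf a_i$ with $i\in\mathcal J$.

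The terms of (1) indexed by $\mathcal J$ are constant on the line $\mathbf u+\tau\mathbf z$. The SHP thus gives
$$\mathbf z^{\mathrm T}\mathbf H(\mathbf u+\tau\mathbf z)\mathbf z\ge\frac1\mu\sum_{i\in\mathcal J}w_i(\mathbf a_i^{\mathrm T}\mathbf v)^2$$
for all $\tau$. Integrating twice, and using $D\ge0$ and Lemma 1, we obtain
$$\frac{R^2}\mu\sum_{i\in\mathcal J}w_i(\mathbf a_i^{\mathrm T}\mathbf v)^2\le D(\mathbf u+R\mathbf z)+D(\mathbf u-R\mathbf z)-2D(\mathbf u)\le CR^2\rho(\mathbf y).$$
Hence Lemma 2 applies to $L_i(t)=w_it^2/(C\rho(\mathbf y))$, and it gives
$$\frac dn\sum_iw_i\|\mathbf a_i\|^2\le Ck\gamma\,\rho(\mathbf y).$$
Every $\mathbf e_l$ is admissible at $\mathbf u$, so
$$A_k(\mathbf u)\le\frac\mu n\,\mathrm{tr}\,\mathbf H(\mathbf u)\le C\gamma\,\rho(\mathbf y).$$
Finally, for $k$-sparse $\mathbf x$ with $0<\|\mathbf x\|\le R$, Lemma 1 gives
$$\rho(\mathbf x)\le C\rho(\|\mathbf x\|\mathbf e_1)\le C\sup_{0\le\tau\le R}A_k(\tau\mathbf e_1)\le C\gamma\,\rho(\mathbf y).$$

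(ii) Let $E_i(t)=\frac12(\ell_i(t)+\ell_i(-t))-\ell_i(0)$. These functions are even, convex, and nonnegative. For $k$-sparse $\mathbf x\ne\mathbf 0$ they satisfy $\sum_iE_i(\mathbf a_i^{\mathrm T}\mathbf x)\le\rho^+(\|\mathbf x\|)\|\mathbf x\|^2$. For any $\tau>0$, Lemma 2 with $d=k$ and $L_i(t)=E_i(\tau t)/(\tau^2\rho^+(4\tau))$ yields
$$\mathbb E_{\mathcal T}\sum_iE_i(\tau\|\mathbf a_i|_{\mathcal T}\|)\le Ck\gamma\,\tau^2\rho^+(4\tau).\tag{7}$$

Given $\mathcal T$, draw $\mathbf x$ uniformly from the sphere of radius $\sqrt k\,r$ in $\mathbb R^{\mathcal T}$. Each $\mathbf a_i^{\mathrm T}\mathbf x$ is distributed as $r\zeta\|\mathbf a_i|_{\mathcal T}\|$. Here $\zeta$ is independent of $\mathcal T$ and is one coordinate of a uniform point on the sphere of radius $\sqrt k$ in $\mathbb R^k$. It is symmetric, and each of its moments is bounded independently of $k$. Using (7) with $\tau=r|\zeta|$, and then Lemma 1, we find
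$$\begin{aligned}\mathbb ED(\mathbf x)&\le\frac{\lambda kr^2}2+Ck\gamma r^2\rho^+(r)\,\mathbb E\big[\zeta^2\max\{1,4|\zeta|\}^{\mu-1}\big]\\&\le C\gamma kr^2\rho^+(r).\end{aligned}$$
By Lemma 1, every $k$-sparse $\mathbf y$ of norm $\sqrt k\,r$ has $D(\mathbf y)\le C\,\mathbb ED(\mathbf x)$. Thus $\rho(\mathbf y)\le C\gamma\rho^+(r)$. Since $\rho^+$ is nondecreasing, the same bound holds for smaller $\mathbf y$. ■

*Proof of Corollary 1:* The costs recentered at $\mathbf x$ and at $\mathbf x'$ have the $\mu$-SHP of order $3s$. This change of order affects $\gamma$ by an absolute factor.

Put $\mathbf w_\pm=\mathbf x'\pm2R\mathbf e_1$. The vectors $\mathbf w_\pm-\mathbf x$ are $3s$-sparse with norm at most $4R$. Second differences are unaffected by affine terms, so Lemma 1 gives
$$\begin{aligned}D_{\mathbf x'}(\mathbf w_+)+D_{\mathbf x'}(\mathbf w_-)&=D_{\mathbf x}(\mathbf w_+)+D_{\mathbf x}(\mathbf w_-)-2D_{\mathbf x}(\mathbf x')\\&\le CD_{\mathbf x}(\mathbf x+R\mathbf e_1).\end{aligned}$$
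Theorem 1(i), centered at $\mathbf x'$, now shows that $\rho(\mathbf x',\mathbf y')\le C\gamma\rho(\mathbf x,\mathbf x+R\mathbf e_1)$. With center $\mathbf x$, apply part (ii) $2q$ times to pass from radius $R$ to radius $\|\mathbf y-\mathbf x\|$. Then apply part (i) once more. ■

*Proof of Theorem 2:* In both parts $\ell_i''=w/m$ for a single continuous positive function $w$, and $\eta>0$ is small in terms of $\mu$ and $\alpha_0$.

(i) Take $K=\infty$. For a small $\beta\in(0,1/8]$, let $\tau=\Gamma^{-1/\beta}$ and
$$w(t)=\big(\max\{\tau,\min\{1,|t|\}\}\big)^{-\beta}.$$
Then $w(0)=\Gamma$ and $w(t)=1$ for $|t|\ge1$. For all $r>0$,
$$\min\{1,|t|^{-\beta}\}\le w(rt)/w(r)\le w(t).\tag{8}$$
It suffices to show that $\mathbf v^{\mathrm T}\mathbf H(r\mathbf u)\mathbf v/w(r)=1+O(\eta)$ uniformly in $r>0$ and $\mathbf u,\mathbf v\in\Sigma$. The origin is then covered by continuity.

For the lower bound, use (8) and apply Proposition 2 to
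$$h(t,t')=\min\{1,|t|^{-\beta}\}\min\{t'^2,M^2\}.$$
For large $M$ and small $\beta$, its Gaussian mean is at least $1-\eta$ at every correlation.

For the upper bound, let
$$U(\mathbf u,\mathbf v)=\frac1m\sum_iw(\mathbf a_i^{\mathrm T}\mathbf u)(\mathbf a_i^{\mathrm T}\mathbf v)^2.$$
Consider one term $Y=w(\mathbf a_i^{\mathrm T}\mathbf u)(\mathbf a_i^{\mathrm T}\mathbf v)^2$. We have $w\le\Gamma$ and $w(t)\le\max\{1,|t|^{-\beta}\}$. Cauchy–Schwarz therefore gives $\mathbb E[Y^2e^{Y/(8\Gamma)}]\le C$ and, for small $\beta$ independent of $\Gamma$, $\mathbb EY\le1+\eta$.

Set $\varepsilon=\tau\sqrt{k/(8m)}$. Since $\Gamma\le m/k\le n/k$, we have $\log|\mathcal N_\varepsilon|\le Ck\log(en/k)$. By Proposition 1, $U\le1+2\eta$ on $\mathcal N_\varepsilon\times\mathcal N_\eta$ with probability at least $0.99$. As $\sqrt U$ is a seminorm in $\mathbf v$, we get $U\le1+O(\eta)$ on $\mathcal N_\varepsilon\times\Sigma$.

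Now approximate $\mathbf u\in\Sigma$ by $\mathbf u'\in\mathcal N_\varepsilon$ on the same support. At most $8m\varepsilon^2/\tau^2=k$ rows have $|\mathbf a_i^{\mathrm T}(\mathbf u-\mathbf u')|>\tau$. All other rows satisfy $w(\mathbf a_i^{\mathrm T}\mathbf u)\le2^\beta w(\mathbf a_i^{\mathrm T}\mathbf u')$.

A $k\times k$ Gaussian matrix has norm above $2\sqrt k+t$ with probability at most $2e^{-t^2/2}$ [15]. Since $m\le n$, with probability at least $0.99$ all $k\times k$ submatrices of $\mathbf A$ have squared norm at most $C_1k\log(en/k)$, with $C_1$ absolute. Consequently
$$U(\mathbf u,\mathbf v)\le2^\beta U(\mathbf u',\mathbf v)+\frac{C_1\Gamma k\log(en/k)}m\le1+O(\eta)$$
when $\beta\le\eta$ and the constant in the theorem is large. Together with (8), this proves (i).

(ii) Take $w(t)=1+|t|^\alpha$ and $p=2+\alpha$. For $\mathbf u,\mathbf v\in\Sigma$ define
$$Q_\alpha(\mathbf u,\mathbf v)=\frac1m\sum_i|\mathbf a_i^{\mathrm T}\mathbf u|^\alpha(\mathbf a_i^{\mathrm T}\mathbf v)^2,$$
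so that $\mathbf v^{\mathrm T}\mathbf H(r\mathbf u)\mathbf v=Q_0+r^\alpha Q_\alpha$. The Gaussian counterpart of $Q_\alpha$ is
$$G_\alpha(\mathbf u,\mathbf v)=\mathbb E|g|^\alpha\,\big(1+\alpha(\mathbf u^{\mathrm T}\mathbf v)^2\big).$$
It is bounded above and below, and it varies by a factor of at most $1+\alpha_0<\mu$. It is therefore enough to prove that $|Q_\alpha-G_\alpha|\le6\eta$ on $\Sigma\times\Sigma$ with probability at least $0.9$, with constants uniform in $\alpha\in[0,\alpha_0]$. We then apply this estimate to both exponents $0$ and $\alpha$.

Let $\varphi(t)=(2|t|-M)_+^p$. By (3), we can choose $M\ge1$, independently of $K$, so that $\mathbb E\varphi(2\mathbf a_i^{\mathrm T}\mathbf u)\le\eta$. Let $\chi:\mathbb R^2\to[0,1]$ be a Lipschitz cutoff equal to one on $[-M,M]^2$ and zero outside $[-2M,2M]^2$. With $\delta=\eta/(4M^2)$, set
$$h^-=|t|^\alpha\min\{1,|t|/\delta\}\,t'^2\chi,\qquad h^+=\max\{|t|,\delta\}^\alpha\,t'^2\chi.$$
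These functions are bounded and Lipschitz uniformly in $\alpha$, and their Gaussian means differ by at most $4M^2\delta=\eta$. They satisfy
$$h^-\le|t|^\alpha t'^2\le h^++\varphi(t)+\varphi(t').\tag{9}$$
Fix a finite $K$ for which Proposition 2 applies to both.

Because the entries are bounded, $|\mathbf a_i^{\mathrm T}\mathbf u|\le K\sqrt k$, and hence
$$\varphi(2\mathbf a_i^{\mathrm T}\mathbf u)\le4^p(K\sqrt k)^\alpha(\mathbf a_i^{\mathrm T}\mathbf u)^2.$$
By (3), Proposition 1 applies to this variable with $b=8\cdot4^p(K\sqrt k)^\alpha$. At the stated sample size, with probability at least $0.99$, we get $\frac1m\sum_i\varphi(2\mathbf a_i^{\mathrm T}\mathbf u)\le2\eta$ throughout $\mathcal N_{1/2}$. Convexity of $\varphi$ then gives $\frac1m\sum_i\varphi(\mathbf a_i^{\mathrm T}\mathbf u)\le2\eta$ throughout $\Sigma$. Averaging (9) under the empirical law and under the Gaussian law yields $|Q_\alpha-G_\alpha|\le6\eta$. ■

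*Proof of Corollary 2:* Lemma 1 forces $\alpha\le\mu-1$, and iterating Theorem 1(ii) forces $k^{\alpha/2}\le C\gamma$. For large $k$ the latter gives $m\ge ck^{1+\alpha/2}j$. For bounded $k$ this inequality follows from $m\ge1$. Theorem 2(ii) supplies the matching upper bound.

For the embedding, the upper bound is the estimate on $Q_{p-2}(\mathbf u,\mathbf u)$ just proved, with $\eta$ small and $\mathbf A$ rescaled. For the lower bound, apply Lemma 2 with $d=k$ and $L_i(t)=4^{2-p}|t|^p$. With $\zeta$ as in the proof of Theorem 1,
$$\Delta^{-p}k^{p/2}\le\mathbb E|\zeta|^p\;\mathbb E\sum_i\|\mathbf a_i|_{\mathcal T}\|^p\le C\Big(\frac mj+k\Big).$$
Since $p>2$, we conclude as before. ■

*Proof of Theorem 3:* Factoring a difference of squares shows that phase retrieval fails on $\mathcal T$ exactly when there are unit vectors $\mathbf y,\mathbf z\in\mathbb R^{\mathcal T}$ with
$$(\mathbf a_i^{\mathrm T}\mathbf y)(\mathbf a_i^{\mathrm T}\mathbf z)=0\quad\text{for all }i.\tag{10}$$

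Suppose no support of size $k$ has such a pair. By compactness, $\sum_i(\mathbf a_i^{\mathrm T}\mathbf v)^2$ and $\sum_i(\mathbf a_i^{\mathrm T}\mathbf u)^2(\mathbf a_i^{\mathrm T}\mathbf v)^2$ are bounded away from zero for unit $\mathbf u$ and admissible $\mathbf v$. The loss $t^2+t^4$ then gives $A_k(\mathbf u)\asymp B_k(\mathbf u)\asymp1+\|\mathbf u\|^2$.

Conversely, suppose that (10) holds on $\mathcal T$ and that $f$ has the $\mu$-SHP. By (1), the function $h_{\mathcal T}(\mathbf u)=\mathbf y^{\mathrm T}\mathbf H(\mathbf u)\mathbf y$ is constant in the direction $\mathbf z$. For $\mathbf u\in\mathbb R^{\mathcal T}$, the SHP therefore places
$$b(\mathbf u)=\limsup_{\tau\to\infty}\frac{2f(\mathbf u+\tau\mathbf z)}{\tau^2}$$
between $h_{\mathcal T}(\mathbf u)/\mu$ and $\mu h_{\mathcal T}(\mathbf u)$. For $\mathbf u'\in\mathbb R^{\mathcal T}$ and $0<\varepsilon<1$, write
$$\mathbf u+\tau\mathbf z=(1-\varepsilon)\Big(\mathbf u'+\frac{\tau\mathbf z}{1-\varepsilon}\Big)+\varepsilon\mathbf w,$$
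where $\mathbf w$ does not depend on $\tau$. Convexity gives $b(\mathbf u)\le b(\mathbf u')/(1-\varepsilon)$. Thus $b$ is constant, and
$$h_{\mathcal T}(\mathbf u)\le\mu^2h_{\mathcal T}(\mathbf u')\qquad(\mathbf u,\mathbf u'\in\mathbb R^{\mathcal T}).\tag{11}$$

In particular, $A_k$ is bounded on the axis $\mathbb R\mathbf e_l$ for $l\in\mathcal T$. By (1), $\ell_i''$ is bounded whenever $a_{il}\ne0$, so $\mathbf e_l^{\mathrm T}\mathbf H\mathbf e_l$ is bounded on $\mathbb R^n$. Since $\mathbf e_l$ is admissible along every coordinate axis, $A_k$ is bounded on every axis. Hence $\ell_i''$ is bounded for every nonzero row, and $A_k$ is bounded everywhere.

Finally, if $m\le2k-2$, split the rows into two sets of size at most $k-1$. On any support of size $k$ each set has a unit null vector, so (10) holds on every such support. For $\mathbf u\in\mathbb R^{\mathcal T}$ and $\mathbf u'\in\mathbb R^{\mathcal T'}$, (11) and the SHP give
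$$A_k(\mathbf u)\le\mu^3h_{\mathcal T}(\mathbf 0)\le\mu^4h_{\mathcal T'}(\mathbf 0)\le\mu^7B_k(\mathbf u').$$
■
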